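# A Zero–One Law for Prediction from Interconnected Template Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory libraries of a few atomic systems can be interconnected, without new experiments, into libraries that contain new modes. We determine how far ahead such libraries can predict when the atoms are stable, strictly causal SISO linear systems, their data are noise-free, and the wiring uses only sums and sign changes. If the atoms have no common zero and their relative degrees have greatest common divisor one, there are exactly two possibilities. Suppose that some series–parallel combination has a first nonzero Markov parameter of modulus less than one. Then $m$ atoms suffice to predict, with error $O(e^{-cm})$ over $e^{cm}$ steps, any given linear system with bounded scalar outputs whose undamped modes avoid a fixed finite set. Otherwise, at almost every frequency, the noise-tolerant horizon of the least-squares predictor is at most $\exp O(\sqrt{m\log m})$, even with arbitrary integer gains. For a single atom of any order, the transition from at most linear to exponential horizons occurs where the logarithmic capacity of its set of stabilizing complex gains crosses one.

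## I. Introduction

**Building predictors from parts.** Recorded trajectories can stand in for a model of a linear system [2]. De Persis and Tesi [1] use this principle to build prediction machines from libraries of templates. They observe that the library of a series, parallel or feedback interconnection can be computed from the libraries of its components. Feedback creates modes that no component has, so the resulting machine predicts systems for which no data were collected. They call this *compositional generalization*, and prove that prediction is exact when a diagonalizable interconnection contains the visible spectrum of a diagonalizable target.

**How far does composition reach?** That result leaves open which spectra can be produced and how many components are needed. The analogous questions for quantum gates are answered by universality and the Solovay–Kitaev theorem [3].

Decaying targets cause no difficulty, because cascades of any stable system approximate them [4]. Persistent oscillations are harder. A library must contain a mode very close to the target frequency, and a loop that creates this mode creates many others with it. If one of those is appreciably unstable, a small measurement error destroys a long forecast.

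**From stability regions to arithmetic.** A network of identical agents is stable when the eigenvalues of its wiring matrix lie in a region determined by the agent [5], [6]. For integer wiring these eigenvalues are algebraic integers, and all their conjugates occur together. The resulting obstruction is known in control for networks of unit delays, that is, for recursions with integer coefficients [7].

In number theory, Fekete and Szegő [8], [9] showed that logarithmic capacity governs which regions contain infinitely many full sets of conjugates. Cantor [10] and Rumely [11] added constraints at the primes. We use their methods, and credit them where they enter. The new steps are to express the threshold through Markov parameters, to realize the relevant functions by interconnections, to obtain exponential accuracy with diagrams of linear size, and to treat the critical case.

**Main contributions.** We consider stable, strictly causal SISO atoms in two settings: (A) families with no common zero whose relative degrees have greatest common divisor one, and (B) a single atom. To each family we attach a *compositional capacity* $\gamma$.

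**(i) A formula for the threshold.** In setting (A), $\gamma$ is either infinite or a finite product of explicit factors (Lemma 3 and Theorem 1). In both settings, $\gamma>1$ exactly when the atoms can be wired into a nonzero stable system of gain less than one (Proposition 1).

**(ii) Limits of generalization.** If $\gamma<1$, all stable networks together contain only finitely many modes. At all other frequencies, the noise-tolerant least-squares horizon is at most linear in the number $m$ of atoms (Theorem 2). If $\gamma=1$ in setting (A), it is at most $\exp O(\sqrt{m\log m})$ at almost every frequency (Theorem 3).

**(iii) Universal prediction.** If $\gamma>1$, then $O(\log(h/\varepsilon))$ atoms predict a given linear system with bounded scalar outputs to accuracy $\varepsilon$ for $h$ steps, with bounded noise gain (Theorem 4). Its undamped modes must avoid a finite set and, in setting (B), lie in a set of frequencies determined by the atom. For series–parallel–feedback diagrams, this order in $h$ is optimal at almost every frequency.

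The two atoms in [1, Example 3] illustrate both sides. Each alone has subexponential horizons at almost every frequency. Together they predict every linear system with bounded scalar outputs over exponentially long horizons.

## II. Compositional prediction problem

### A. Framework and problem definition

The *atoms* are real, minimal, strictly causal SISO systems in discrete time. Their transfer functions $G_1,\dots,G_Q$ are nonzero and have all poles in $|z|<1$. Each atom has a noise-free library $(H_u^{(i)},H_y^{(i)})$ spanning all its input–output trajectories of length $T$, with $T$ as large as needed. We write $\mathbb T$ for the unit circle, and $c,C$ for positive constants that do not depend on the network or its size.

A *network* of size $m$ consists of copies $i_1,\dots,i_m$ of atoms, a wiring $u=Wy$ with $W\in\mathbb Z^{m\times m}$, and an output $w^\top y$ with $w\in\mathbb Z^m$. Its library is obtained as in [1, Section VII]. Let the columns of a matrix with row blocks $\Theta_1,\dots,\Theta_m$ span the solutions of
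$$H_u^{(i_k)}g_k=\sum_l W_{kl}H_y^{(i_l)}g_l,\qquad k=1,\dots,m,$$
and set $\mathcal H_Y=\sum_k w_kH_y^{(i_k)}\Theta_k$. The image of $\mathcal H_Y$ consists of the free output responses of the network. These are the solutions of a recurrence with a real monic polynomial $p$, where $\deg p\le Cm$. The roots of $p$ are the *modes* of the network. Eigenvalues hidden from the output are not counted.

A *composite* is a diagram obtained from atoms by repeatedly applying
$$-f_1,\qquad f_1+f_2,\qquad f_1f_2,\qquad \frac{f_1}{1-f_1f_2}.$$
These are sign change and the parallel, series and feedback connections of [1]. The size of a composite is the number of atoms in it. With zero external input, it is a network. It is *stable* if its modes lie in $|z|<1$.

We use the least-squares machine of [1]. For a window $r\ge\deg p$, split $\mathcal H_Y$ into past and future rows and set
$$\widehat Y_{\rm fut}=\mathcal H_f\mathcal H_p^\dagger\,(Y_{\rm past}+\eta),\tag{1}$$
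where $\eta$ is measurement noise. This machine projects the measured past orthogonally onto the library and continues the projection by the recurrence [1, Theorem 3].

**Definition 1 (Horizon).** A network *sustains* the frequency $\theta$ for $h$ steps if, for some $r\ge\deg p$, the machine (1) predicts the next $h$ samples of $\cos(\theta t+\varphi)$ within $1/4$, for every phase $\varphi$ and every noise with $\|\eta\|_\infty\le1/h$. Let $h_m(\theta)$ be the supremum of these $h$ over networks of size at most $m$.

**Problem 1.** Given the atoms, determine the growth of $h_m(\theta)$, and determine which linear systems their composites can predict.

### B. Basic notions and working assumptions

Throughout, one of the following holds.

* **(A)** The $G_i$ have no common finite zero, and their relative degrees have greatest common divisor one. We set $x=z$.
* **(B)** $Q=1$. We set $x=1/G_1(z)$.

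Every family containing a first-order atom satisfies (A).

In both settings $\mathbb R(G_1,\dots,G_Q)=\mathbb R(x)$. To see this under (A), choose by Lüroth's theorem a generator with a pole at infinity. Any finite pole would be a common zero of the atoms. The generator is thus a polynomial whose degree divides every relative degree.

We regard transfer functions as functions of $x$. In this variable the atoms vanish at infinity and have no other common zero. For $\rho\ge1$, define
$$S_\rho=\{\mu\in\mathbb C:\ x(z)=\mu\Rightarrow|z|\le\rho\},\qquad S=S_1,$$
$$K=x(\{1\le|z|\le\infty\}),\qquad U=\mathbb C\setminus K,\qquad \Omega=\{\lambda\in\mathbb T:x(\lambda)\in S\}.$$
The sets $S_\rho$ are compact, $U$ is open, and a stable transfer function has gain $\|f\|_\infty=\max_K|f|$. Under (A), $S$ is the closed unit disc and $\Omega=\mathbb T$. Under (B), $S$ is the set of complex gains $\mu$ for which the loop $u=\mu y$ has no pole outside the closed unit disc.

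Let $\mathcal F$ be the set of integer polynomials in $G_1,\dots,G_Q$ without constant term. These are the transfer functions of composites without feedback. Put $\mathcal A=\mathbb Z+\mathcal F$. By induction, every composite has a transfer function $a/(1+d)$ with $a,d\in\mathcal F$.

**Definition 2 (Compositional capacity).** With $\operatorname{cap}$ denoting logarithmic capacity [14], let
$$\ell=\inf\big\{|\beta|^{1/k}:\ \beta x^{-k}+O(x^{-k-1})\in\mathcal F,\ \beta\ne0\big\},\qquad \gamma=\frac{\operatorname{cap}S}{\ell}.$$

Under (A), $\gamma>1$ means that some composite without feedback has a first nonzero Markov parameter of modulus less than one. Under (B), $\ell=1$ and $\gamma=\operatorname{cap}S$. A real affine change of $x$ leaves $\gamma$ unchanged, and we allow such changes under (A).

**Fact 1.** The set $U$ has finitely many components, $S\setminus\overline U$ is finite, $\Omega$ contains an arc, and $x$ is real at only finitely many points of $\mathbb T$. For each $0<\kappa<\operatorname{cap}S$ there is a monic $P\in\mathbb Q[x]$, with a root in every component of $U$, such that $|P|\ge\kappa^{\deg P}$ on $K$.

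*Proof.* See Appendix A. ∎

## III. Modes needed for a long forecast

**Lemma 1 (Spectral consequences of a long horizon).** Suppose a network sustains $\theta$ for $h$ steps. Then:

(i) every mode has modulus at most $h^{1/h}$;

(ii) $h\delta\le C\deg p$, where $\delta$ is the smaller of $1$ and the distance from $e^{i\theta}$ to the modes.

*Proof.* (i) Let $\lambda$ be a mode with $|\lambda|>1$. For $|\alpha|=1$, the noise $\eta_t=h^{-1}\operatorname{Re}(\alpha\lambda^{t-r+1})$, $0\le t<r$, is allowed. It is a library trajectory, so (1) continues it exactly. Comparing the forecasts with and without it gives $|\lambda|^h/h\le1/2$.

(ii) Put $\lambda_0=e^{i\theta}$ and assume $\delta>0$. The forecasts of the cosine and the sine give a complex solution $v$ of the recurrence with
$$|v_t-\lambda_0^t|\le1/2\quad\text{for $h$ consecutive values of }t.\tag{2}$$

For each root $\lambda$ of $p$, choose an integer $1\le L\le C/\delta$ such that $\omega=(\lambda/\lambda_0)^L$ satisfies $|1-\omega|\ge c$. One can take $L=1$ if $|\lambda-\lambda_0|\ge1/2$, and $L=\lceil1/|\log(\lambda/\lambda_0)|\rceil$ otherwise. The polynomial
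$$\chi(\zeta)=\frac{(\zeta-\omega)(\zeta-\bar\omega)}{|1-\omega|^2}$$
has bounded real coefficients and $\chi(1)=1$. Hence $|\chi(e^{i\varphi})|^2\le1+C\varphi^2$. For an absolute integer $s$, the polynomial $\chi(\zeta)((1+\zeta)/2)^s$ therefore has modulus at most one on $\mathbb T$.

Substitute $\zeta=(z/\lambda_0)^L$ and multiply over the roots of $p$, with multiplicity. We obtain a multiple $\psi$ of $p$, of degree $n\le C\deg p/\delta$, with $\psi(\lambda_0)=1=\max_{\mathbb T}|\psi|$. Set
$$\phi(z)=\frac{\psi(z)}{n+1}\sum_{j=0}^n(z/\lambda_0)^j.$$
Its $2n+1$ coefficients have Euclidean norm at most $(n+1)^{-1/2}$, so their absolute sum is less than $2$. The filter $\phi$ annihilates $v$ and reproduces $\lambda_0^t$. This contradicts (2) if $h>2n$. ∎

**Lemma 2 (Modes of a network).** For a network, let $\mathcal M$ be the set of poles, in the variable $x$, of the entries of
$$\Psi=w^\top\big(I-\operatorname{diag}(G_{i_k})W\big)^{-1}.$$
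These entries have the form $a/(1+d)$ with $a\in\mathcal A$ and $d\in\mathcal F$. Away from the poles of the atoms, the set of modes equals $x^{-1}(\mathcal M)$. In particular $|\mathcal M|\le Cm$, and $\mathcal M\subseteq S_\rho$ whenever $\rho\ge1$ bounds the moduli of all modes.

*Proof.* The first claim is Cramer's rule. The transform $\sum_t y_tz^{-t-1}$ of a free response is $\sum_k\Psi_k(x(z))\iota_k(z)$, where $\iota_k$ is the transform of a free response of the $k$-th copy. By minimality, the $\iota_k$ range independently over all strictly proper functions with the denominators of the corresponding atoms. The modes are the poles that occur in these sums, which gives the remaining claims. ∎

## IV. Computing the compositional capacity

### A. Reduction to rational families

Call the family *rational* if $x$ can be chosen so that $\mathbb Q(G_1,\dots,G_Q)=\mathbb Q(x)$. This always holds under (B), whatever the real coefficients of the atom.

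**Lemma 3.** If the family is not rational, then $\gamma=\infty$ and $\mathcal F$ contains nonzero elements of arbitrarily small gain.

*Proof.* We are in setting (A). Suppose first that elements of $\mathcal A$ that are linearly independent over $\mathbb Q$ are always independent over $\mathbb R$. Then the curve parametrized by $(G_1,\dots,G_Q)$ is defined over $\mathbb Q$. Its normalization has genus zero and has only one point, $z=\infty$, above the origin. This point is therefore rational, and the normalization is $\mathbb P^1$ over $\mathbb Q$. A coordinate with its pole at that point is a real affine function of $z$, so the family is rational.

Hence some finitely generated subgroup of $\mathcal A$ has rank larger than the dimension of its real span. It contains nonzero elements tending to zero. Their values at infinity are integers, so they eventually belong to $\mathcal F$. Their orders of vanishing at infinity are bounded, so $\ell=0$. ∎

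### B. Local capacities

For the rest of this section the family is rational. The quantities below are the local capacities of [10], [11], which admit an elementary description here.

For a prime $q$, let $|\cdot|_q$ be the absolute value on $\overline{\mathbb Q}_q$ with $|q|_q=1/q$. Recall that $|\beta|\prod_q|\beta|_q=1$ for nonzero rational $\beta$. Define
$$O_q=\{y\in\overline{\mathbb Q}_q\cup\{\infty\}:\max_i|G_i(y)|_q<1\},$$
and let $E_q$ be its complement. On $O_q$ we have $|a|_q\le1$ and $|1+d|_q=1$ for $a\in\mathcal A$, $d\in\mathcal F$.

Call a squarefree monic polynomial in $\mathbb Q[x]$ *compatible* if its $q$-adic roots lie in $E_q$ for every $q$. By Lemma 2, each set $\mathcal M$ is the root set of a compatible polynomial.

A closed $q$-adic disc $D$ defines the Gauss norm $\|\cdot\|_D$. This is the multiplicative ultrametric norm on rational functions with $\|x-y\|_D=\operatorname{diam}(D\cup\{y\})$. Center $D$ at a pole of an atom. As a function of the radius, $\max_i\|G_i\|_D$ is continuous and piecewise monomial, with limits $\infty$ at zero and $0$ at infinity. Take the largest radius at which it equals one. This radius lies in $q^{\mathbb Q}$.

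Let $D_1,\dots,D_s$ be the maximal discs obtained in this way. They are disjoint and satisfy:

* **(P1)** $\max_i\|G_i\|_{D_j}=1$ for each $j$, and $E_q\subseteq\bigcup_jD_j$.
* **(P2)** Each $D_j$ contains an open disc of the same radius that lies in $E_q$.

For the inclusion in (P1), take $y$ outside the discs, and let $D$ be the disc about $y$ that reaches the nearest pole. Factoring $G_i$ gives $|G_i(y)|_q\le\|G_i\|_D<1$. For (P2), choose among the infinitely many such open discs one that contains no zero or pole of an atom. On it, $|G_i|_q=\|G_i\|_{D_j}$.

Put $d_{jl}=\operatorname{diam}(D_j\cup D_l)$ and
$$\log\gamma_q=\max\Big\{\sum_{j,l}t_jt_l\log d_{jl}:\ t_j\ge0,\ \sum_jt_j=1\Big\}.\tag{3}$$
For a maximizer $t$, the function $u(y)=\sum_lt_l\log\|x-y\|_{D_l}$ satisfies
$$u(y)\ge\log\gamma_q,\qquad\text{with equality on }\textstyle\bigcup_jD_j.\tag{4}$$
Indeed, first-order optimality gives $u\le\log\gamma_q$ on each $D_j$, with equality if $t_j>0$. Given any $y$, choose $j$ with $t_j>0$ minimizing $\|x-y\|_{D_j}$. The ultrametric inequality gives $d_{jl}\le\|x-y\|_{D_l}$ whenever $t_l>0$, which proves (4).

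Write the atoms with monic denominators. Call $q$ *good* if all coefficients are $q$-integral, the numerators have unit leading coefficients, and the numerators have no common root modulo $q$. All but finitely many primes are good. For a good prime, $E_q=D_1$ is the unit disc and $\gamma_q=1$. Set $\Gamma=\prod_q\gamma_q$.

**Lemma 4 (Arithmetic lower bounds).**

(i) Let $f=\beta x^{-k}+O(x^{-k-1})\in\mathbb Q(x)$, with $\beta\neq0$. Suppose that, for every $q$, the poles of $f$ lie in $\bigcup_jD_j$ and $\|f\|_{D_j}\le1$ for all $j$. Then $|\beta|\ge\Gamma^{-k}$.

(ii) The complex roots $\mu_1,\dots,\mu_n$ of a compatible polynomial satisfy
$$\prod_{i\ne j}|\mu_i-\mu_j|\ge C^{-n}\,\Gamma^{-n^2}.$$

*Proof.* (i) Factor $f$ and use (4):
$$0\ge\sum_jt_j\log\|f\|_{D_j}=\log|\beta|_q+\sum_{\text{zeros}}u-\sum_{\text{poles}}u\ge\log|\beta|_q-k\log\gamma_q .$$
Now apply the product formula.

(ii) Use in (3) the proportions of the $q$-adic roots in the discs. The discriminant then has $q$-adic absolute value at most $\gamma_q^{n^2}(\min_jd_{jj})^{-n}$. It is a nonzero rational number, so the product formula applies again. ∎

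### C. From local bounds to interconnections

Call $\phi\in\mathbb Q(x)$ *admissible* if $|\phi|_q<1$ on $O_q$ for every $q$. Admissible functions are closed under sums, products, sign change and $(\phi,\psi)\mapsto\phi/(1+\psi)$.

**Lemma 5 (Admissible functions).**

(i) For $\kappa>1/\Gamma$, there is an admissible $g=\beta/B$, with $B\in\mathbb Q[x]$ monic of degree $k$ and $0<|\beta|<\kappa^k$. The degree $k$ can be made divisible by any given integer. For some integer $N_0\ge1$, all the functions $N_0x^ig$, $0\le i<k$, are admissible.

(ii) If $\phi\ne0$ is admissible, there is a nonzero $b\in\mathcal F$ such that every $b\phi^j$, $j\ge0$, has the form $a/(1+d)$ with $a,d\in\mathcal F$.

*Proof.* (i) Fix $\epsilon>0$ and a bad prime $q$, and choose $y_j$ in the open discs of (P2). For finite $y\in O_q$ we have $|y-y_j|_q=\|x-y\|_{D_j}$. Thus $\sum_jt_j\log|y-y_j|_q\ge\log\gamma_q$ by (4). The differences between these logarithms are bounded on $O_q$, so replacing $t$ by nearby rational weights changes the sum by less than $\epsilon$.

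Form the polynomial with roots $y_j$ in these proportions, and multiply its conjugates over $\mathbb Q_q$. Since $O_q$ is Galois invariant, we obtain a monic $B_q\in\mathbb Q_q[x]$ with
$$|B_q|_q>(\gamma_qe^{-\epsilon})^k\quad\text{on }O_q,\qquad k=\deg B_q .$$
After taking powers, $k$ is the same for all bad primes, and is as large and as divisible as we wish.

The functions $x^i/B_q$, $i<k$, are bounded on $O_q$. Small changes in the coefficients therefore preserve $|B_q|_q$ there. By the Chinese remainder theorem, choose a monic $B\in\mathbb Q[x]$ of degree $k$ that is close to $B_q$ at the bad primes and integral at the good ones.

Let $\beta$ be a product of integer powers of the bad primes, with $|\beta|_q$ the largest power of $q$ not exceeding $(\gamma_qe^{-\epsilon})^k$. Then $|\beta|<\kappa^k$ for small $\epsilon$ and large $k$. At good primes, $|x^ig|_q=|x|_q^{i-k}<1$ on $O_q$. At bad primes, $|g|_q<1$ and $x^ig$ is bounded on $O_q$, which gives $N_0$.

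(ii) We claim that $G_1,\dots,G_Q,1/\phi$ generate the unit ideal of $\mathcal A[1/\phi]$. Otherwise they lie in a maximal ideal, whose residue field is finite, say of characteristic $q$. For a finitely generated domain of characteristic zero, such a closed point lifts to characteristic zero [15, Section 10.1]: there is a homomorphism to the valuation ring of $\overline{\mathbb Q}_q$ that sends this ideal to elements of absolute value less than one.

The normalization of our curve is an open subset of $\mathbb P^1$, so this homomorphism is evaluation at a point $y$. Then $y\in O_q$ and $|\phi(y)|_q>1$, a contradiction.

It follows that $1=e+a_1\phi^{-1}+\dots+a_n\phi^{-n}$ with $e\in\mathcal F$ and $a_j\in\mathcal A$. Equivalently,
$$(1-e)\phi^n=a_1\phi^{n-1}+\dots+a_n .$$
Since $\mathcal A$ has fraction field $\mathbb Q(x)$, some nonzero $b\in\mathcal F$ has $b\phi^j\in\mathcal F$ for all $j<n$. The displayed relation gives the claim for all $j$ by induction. ∎

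**Theorem 1 (Product formula for the capacity).** For a rational family satisfying (A) or (B),
$$\gamma=\operatorname{cap}(S)\prod_q\gamma_q .$$

*Proof.* By (P1), Lemma 4(i) applies to every nonzero element of $\mathcal F$, so $\ell\ge1/\Gamma$. Conversely, apply Lemma 5(ii) to the function $g$ of Lemma 5(i). The leading term of $bg^j=a/(1+d)$ is that of $a\in\mathcal F$. Letting $j\to\infty$ gives $\ell\le|\beta|^{1/k}<\kappa$, for every $\kappa>1/\Gamma$. ∎

## V. Limits of compositional generalization

If $\gamma\le1$, the family is rational by Lemma 3. The first result uses the discriminant argument of Fekete and Cantor [8], [10].

**Theorem 2 (Finitely many modes below the threshold).** Assume (A) or (B), and let $\gamma<1$. There are $\rho>1$ and a finite set $\Lambda$ such that every network either has a mode of modulus greater than $\rho$ or has all its modes in $\Lambda$. Consequently,
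$$h_m(\theta)\le C_\theta\,m\qquad\text{whenever }e^{i\theta}\notin\Lambda .$$

*Proof.* As $\rho\downarrow1$, the compact sets $S_\rho$ decrease to $S$. By Theorem 1 we can fix $\rho>1$ with $\Gamma\operatorname{cap}S_\rho<1$.

Take finitely many networks whose modes have modulus at most $\rho$. By Lemma 2, the union of their sets $\mathcal M$ lies in $S_\rho$ and is the root set of a compatible polynomial, of degree $n$ say. Capacity equals transfinite diameter, so Lemma 4(ii) gives
$$C^{-n}\Gamma^{-n^2}\le(\operatorname{cap}S_\rho+o(1))^{n^2}\qquad(n\to\infty).$$
Thus $n$ is bounded independently of the networks chosen. The union over all such networks is therefore finite. Let $\Lambda$ consist of its preimage under $x$ and the poles of the atoms.

For all large $h$ we have $h^{1/h}\le\rho$, and Lemma 1 gives the bound on the horizon. ∎

**Frequencies outside $\Omega$.** The linear bound also holds, for every $\gamma$, when $e^{i\theta}\notin\Omega$. Indeed, $e^{i\theta}$ then lies outside the closed set $x^{-1}(S_\rho)$ for some $\rho>1$, and Lemmas 1 and 2 apply.

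At $\gamma=1$ there can be infinitely many modes on the circle. For example, rings of unit delays produce all roots of unity. We show that there are still too few for exponential horizons. Counting polynomials through their power sums is an idea used in [12].

**Theorem 3 (Subexponential horizon at the threshold).** Assume (A) and $\gamma\le1$. For almost every $\theta$ and all sufficiently large $m$,
$$h_m(\theta)\le\exp\big(C\sqrt{m\log m}\big).$$

*Proof.* We count the compatible polynomials of degree $n\ge2$ whose roots $z_1,\dots,z_n$, expressed in the variable $z$, satisfy $|z_j|\le e^{1/n}$. Let $s_k=\sum_jz_j^k$, which is real.

*Step 1: the power sums are small.* Since $x$ is affine in $z$ and $\gamma\le1$, Lemma 4(ii) and Theorem 1 give $\prod_{i\ne j}|z_i-z_j|\ge C^{-n}$. Put $\zeta_j=e^{-2/n}z_j$. We have $|1-\zeta_i\bar\zeta_j|\ge|\zeta_i-\zeta_j|$ and $1-|\zeta_j|^2\ge c/n$. Therefore
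$$e^{-4}\sum_{k\le n}\frac{s_k^2}{k}\le\sum_{k\ge1}\frac{|\sum_j\zeta_j^k|^2}{k}=-\sum_{i,j}\log|1-\zeta_i\bar\zeta_j|\le Cn\log n.\tag{5}$$

*Step 2: the power sums are separated.* The *type* of a polynomial records its number of roots in each disc $D_j$ at each bad prime. There are at most $(n+1)^C$ types. Distinct polynomials $P_1,P_2$ of degree $n$ and of the same type have equal Gauss norms on every $D_j$. Lemma 4(i) thus applies to $P_1/P_2-1$. In the variable $z$, it shows that the leading coefficient has modulus at least $\gamma^{-k}\ge1$. On the other hand,
$$\log(P_1/P_2)=-\sum_{k\ge1}\frac{s_k(P_1)-s_k(P_2)}{k}\,z^{-k}.$$
Hence the values of $s_k/k$ differ by at least one at the first index $k\le n$ where they differ. The integers $j_k=\lfloor s_k/k+1/2\rfloor$, $k\le n$, therefore determine a polynomial within its type.

*Step 3: counting.* Since $|j_k|\le2|s_k|/k$, (5) gives
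$$\sum_kk|j_k|\le\sum_kkj_k^2\le L:=Cn\log n.$$
The positive and negative parts of $(j_k)$ define two partitions of integers not exceeding $L$. There are at most $e^{C\sqrt L}$ such pairs.

Now let a network of size at most $m$ sustain some frequency for $h\ge m^2$ steps. For large $m$, Lemmas 1(i) and 2 show that the polynomial with root set $\mathcal M$ is among those counted, with $n\le Cm$. (Compatible polynomials of degree one have roots with bounded denominators, so only finitely many of them occur.) The modes of all these networks thus lie in one set $\Lambda_m$ with at most $\exp(C\sqrt{m\log m})$ points.

By the Borel–Cantelli lemma, for almost every $\theta$ we eventually have $\operatorname{dist}(e^{i\theta},\Lambda_m)\ge(m^2|\Lambda_m|)^{-1}$. Lemma 1(ii) completes the proof. ∎

## VI. Universal prediction above the threshold

### A. Building an attenuator

An *attenuator* is a stable composite whose transfer function satisfies $0<\|f\|_\infty<1$. The construction below adapts the rounding argument of [9], [10].

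**Proposition 1 (Small-gain criterion).** An attenuator exists if and only if $\gamma>1$. In that case it can be chosen with a pole in every component of $U$.

*Proof.* Let $f=\beta x^{-k}+\cdots$ be an attenuator, and let $g_S$ be the Green function of the complement of $S$ with pole at infinity. The maximum principle for $\log|f|+kg_S$ gives $|\beta|\le\|f\|_\infty(\operatorname{cap}S)^k$. Since $f$ has the same leading term as an element of $\mathcal F$, we get $\gamma>1$.

Conversely, let $\gamma>1$. If the family is not rational, $U$ is a disc and Lemma 3 gives the attenuator. Otherwise fix $1/\Gamma<\kappa<\operatorname{cap}S$. Take $P$ from Fact 1 and $g=\beta/B$ from Lemma 5(i). After raising $P$ to a power, we may assume $\deg P=\deg B=k$. Then $\vartheta:=\max_K|\beta/P|<1$.

For an integer $M$, and for $0\le i<k$ and $1\le j\le M$, put
$$e_{ij}=N_0\beta^jx^iB^{M-j},\qquad e'_{ij}=N_0\beta^jx^iP^{M-j}.$$
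These are two triangular bases of the polynomials of degree less than $kM$, with the same leading terms. Fix $J$, independently of $M$, such that $\sum_{j>J}\sum_i|e'_{ij}/P^M|\le1$ on $K$.

Expand $(P/B)^M-1$ in powers of $P/B-1$. For $j\le J$, the coefficient of $e_{ij}$ in $P^M-B^M$ is a fixed rational combination of the numbers $\binom Ml$, $1\le l\le kJ$. It is therefore an integer when $M$ is sufficiently divisible. Round the remaining coefficients in order of decreasing degree. This produces
$$\widetilde B=B^M+\sum_{i,j}n_{ij}e_{ij}=P^M+\sum_{j>J}\sum_i\epsilon_{ij}e'_{ij},\qquad n_{ij}\in\mathbb Z,\quad|\epsilon_{ij}|\le\tfrac12 .$$
The first expression shows that
$$\phi=\frac{\beta^M}{\widetilde B}=\frac{g^M}{1+\sum n_{ij}N_0x^ig^j}$$
is admissible. The second gives $|\phi|\le2\vartheta^M<1$ on $K$ for large $M$. By Rouché's theorem, it also shows that $\phi$ has a pole in every component of $U$.

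Take $b$ from Lemma 5(ii). For large $j$, the function $f=G_1b\phi^j$ has gain less than one and retains these poles. Write $b\phi^j=a/(1+d)$. If $d=0$, then $f\in\mathcal F$. Otherwise realize $f$ by the composite
$$G_1+G_1\cdot d\cdot\frac d{1-d^2}=\frac{G_1}{1-d^2},$$
followed in series by $a-ad\in\mathcal F$. Its free responses have transforms $b\phi^j\iota+\iota'$, where $\iota$ and $\iota'$ have poles only at poles of the atoms. The composite is therefore stable. ∎

### B. Placing modes with exponential accuracy

**Proposition 2 (Mode placement).** Let $\gamma>1$. There is a finite set $\mathcal N\subset\mathbb T$, depending only on the atoms, with the following property. Let $\Lambda_0\subset\Omega\setminus\mathcal N$ be finite, nonempty and closed under conjugation. Then there are a finite set $\Lambda_1$ with $\Lambda_0\subseteq\Lambda_1\subset\mathbb T$ and a number $\rho_0<1$ such that, for all large $n$, some composite of size at most $Cn$ has:

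(i) exactly one mode, which is simple, within $C2^{-n}$ of each point of $\Lambda_1$;

(ii) all its other modes in $|z|\le\rho_0$.

*Proof.* Let $f$ be a power of the attenuator in Proposition 1, so high that
$$v_0=f,\qquad v_1=fG_1,\qquad\dots,\qquad v_Q=fG_Q$$
all have modulus less than $1/2$ on $K$. Integer polynomials in $v=(v_0,\dots,v_Q)$ without constant term are realized by stable composites.

Let $\mathcal O$ be the ring of real rational functions whose poles are among those of $v$. The algebra $\mathbb R[v]$ has fraction field $\mathbb R(x)$ and normalization $\mathcal O$. By finiteness of the normalization, some nonzero $\Delta\in\mathbb R[v]$ satisfies $\Delta\mathcal O\subseteq\mathbb R[v]$.

Let $\mathcal N$ consist of the $\lambda\in\mathbb T$ for which $f\Delta$ vanishes at $x(\lambda)$. Under (B), add those for which $x(\lambda)$ is real, is a critical value of $x$, or lies in $S\setminus\overline U$. The set $\mathcal N$ is finite by Fact 1. Call the points of $x(\Lambda_0)$ the *targets*. They lie in $\partial U$.

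*Step 1: a real polynomial in $v$ with the required zeros.* Put $N=Q+1$, and let $Z$ be the set of zeros of $f^N\Delta$ in $K$. For each target $\mu$, choose a nearby $\mu'\in U$, respecting conjugation, so that $\Xi=\prod_\mu(x-\mu)/(x-\mu')$ is within $1/2$ of $1$ on $Z$. Choose $\varrho\in\mathcal O$ that interpolates $\log\Xi$ on $Z$, with multiplicities. Then
$$\psi_0=\frac{\Xi e^{-\varrho}-1}{f^N\Delta}$$
is holomorphic near $K$.

Every component of $U$ contains a pole of $v$. By Runge's theorem, $\psi_0$ can be approximated near $K$ by some $\psi\in\mathcal O$ with the same values at the targets. Set
$$\Phi=1+f^N\Delta\psi\in1+v_0^N\,\mathbb R[v].$$
If the approximation is close enough, there is a neighborhood $V$ of $K$ such that the only zeros of $\Phi$ on $\overline V$ are simple zeros at the targets, and $|v_i|\le1/2$ on $\overline V$.

*Step 2: integer coefficients.* We use multiplicative rounding, as in [13]. Treat the $v_i$ as formal variables. In order of increasing total degree, choose numbers $|\epsilon_\alpha|\le1/2$, for the multi-indices with $\alpha_0\ge N$, so that
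$$F_\infty=\Phi\cdot\Big(1+\sum_\alpha\epsilon_\alpha v^\alpha\Big)$$
has integer coefficients. These coefficients are bounded because $\Phi$ is a polynomial, so the series converges uniformly on $\overline V$. There the sum in parentheses has modulus at most $\frac12\,2^{-N}2^{Q+1}=\frac12$. Thus $F_\infty$ has the same zeros as $\Phi$ on $\overline V$. Each partial sum has the form $1-fL$, with $L$ a stable composite.

*Step 3: a diagram of linear size.* The partial sums contain too many monomials. We keep one of them and refine it by an expansion in base $f$, in the manner of [16].

Let $\operatorname{ev}$ denote evaluation at the targets. It takes values in the real space of conjugate-symmetric vectors, which we give the maximum norm. The values of the nonconstant monomials in $v$ span this space, because those of $f\Delta\mathcal O$ do. Their integer combinations therefore come within some distance $C_0$ of every vector.

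Put $C_1=C_0/\min_\mu|f(\mu)|$. Fix a finite set $\mathcal D$ of these combinations, the *digits*, that comes within $C_0$ of every vector of norm at most $C_1$.

Choose a large integer $J$. Then choose a partial sum $F_0=1-fL_0$ so close to $F_\infty$ that $e_0=\operatorname{ev}(F_0/f^J)$ has norm at most $C_1$. Recursively choose $d_j\in\mathcal D$ with $\|e_j-\operatorname{ev}d_j\|\le C_0$, and set
$$e_{j+1}=(e_j-\operatorname{ev}d_j)/\operatorname{ev}f,$$
with entrywise division. All the $e_j$ have norm at most $C_1$. Define
$$L_n=L_0+f^{J-1}\big(d_0+f(d_1+\dots+fd_{n-1})\big),\qquad F_n=1-fL_n .$$
The nested expression is a composite of size $O(n)$, and
$$\operatorname{ev}F_n=(\operatorname{ev}f)^{J+n}e_n=O(2^{-n}).$$
By the choice of $J$ and $F_0$, all the $F_n$ are as close to $F_\infty$ on $\overline V$ as we wish. Hence $F_n$ has one simple zero near each target and no other zero in $V$. Its derivative there stays close to that of $F_\infty$, so each zero is within $C2^{-n}$ of its target.

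*Step 4: closing the loop.* Connect $f$ and $L_n$ in feedback. The free responses have transforms $(\iota_1+f\iota_2)/F_n$, where $\iota_1$ and $\iota_2$ are the transforms of free responses of the two blocks. The poles of the numerator lie in a fixed finite subset of $|z|<1$. All other modes are zeros of $F_n(x(z))$.

Zeros with $x(z)\notin V$ lie in a fixed compact subset of $|z|<1$. The remaining zeros are simple and lie within $C2^{-n}$ of the preimages of the targets. They are modes, because they are poles of the transfer function $f/F_n$. All these preimages lie in $|z|\le1$, and we let $\Lambda_1$ be those on $\mathbb T$. ∎

### C. Prediction guarantee

**Theorem 4 (Universal prediction).** Assume (A) or (B), and let $\gamma>1$. Consider an autonomous linear system with scalar output, all of whose output trajectories are bounded and whose modes on $\mathbb T$ belong to $\Omega\setminus\mathcal N$. There are $c,C>0$, depending on this system and on the atoms, with the following property.

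For all large $m$ there are a composite of size at most $m$ and a window $r\le Cm$ such that, for every initial state $\xi_0$ and every noise $\eta$, the machine (1) satisfies
$$\max_{r\le t\le r+e^{cm}}|\widehat y_t-y_t|\le C\big(e^{-cm}\|\xi_0\|+\|\eta\|_\infty\big).$$

*Proof.* Apply Proposition 2 to the undamped modes of the target. Place the resulting composite in parallel with a cascade of $n$ copies of the first atom. If there are no undamped modes, use the cascade alone. The size is $O(n)$, and the library is the sum of the two libraries.

*Approximation.* The undamped part of $y$ is a combination of sequences $\lambda^t$. By Proposition 2, a library trajectory approximates it within $C2^{-n/2}\|\xi_0\|$ for $t\le2^{n/2}$.

For the decaying part $y^{\rm d}$ we use the standard argument behind [4]. Let $\mathsf B$ be the finite Blaschke product whose zeros are the poles of $G_1(z)$, and let $\sigma$ be the left shift on $\ell^2$. The operator $\mathsf B(\sigma)^n$ is a coisometry whose kernel consists of the free responses of the cascade. The distance from $y^{\rm d}$ to this kernel is $\|\mathsf B(\sigma)^ny^{\rm d}\|_2$. It is at most $Ce^{-cn}\|\xi_0\|$, since $|\mathsf B|<1$ at the decaying modes.

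Thus some library trajectory $v^\star$ satisfies
$$|y_t-v_t^\star|\le Ce^{-cn}\|\xi_0\|,\qquad t\le2^{n/2}.\tag{6}$$

*Gain of the machine.* Write any library trajectory as $v=v^{\rm s}+v^{\rm f}$. Here $v^{\rm s}_t=\sum_j\alpha_j\lambda_j^t$ uses the modes near $\Lambda_1$, and $v^{\rm f}$ satisfies a recurrence of order $n'\le Cn$ with roots in $|z|\le\rho_0$. Fix $\rho_1\in(\rho_0,1)$. Cauchy's estimate for the generating function of $v^{\rm f}$ gives
$$|v_t^{\rm f}|\le C^n\rho_1^t\max_{s<n'}|v_s^{\rm f}|.$$
Let $r$ be a sufficiently large even multiple of $n$, and let $\|v\|$ be the Euclidean norm of the first $r$ samples. Then
$$\sum_{t\ge r/2}|v_t^{\rm f}|\le r^{-1}\big(\|v\|+C\|\alpha\|\big).$$

The Gram matrix of the sequences $\lambda_j^t$ on $r/2\le t<r$ is $(r/2)(I+o(1))$, because their modes converge exponentially to distinct points of $\mathbb T$. Hence $c\sqrt r\,\|\alpha\|\le2\|v\|+C\|\alpha\|/r$. It follows that
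$$|v_t|\le Cr^{-1/2}\|v\|,\qquad r\le t\le2^{n/2}.$$

Orthogonal projection does not increase the Euclidean norm. Over this range, (1) therefore has gain at most $C$ in the maximum norm. The machine is linear and exact on $v^\star$, so (6) proves the claim, with $n$ a small fixed multiple of $m$. ∎

**Corollary 1 (Zero–one law).** Under (A), the following are equivalent.

(i) Some composite without feedback has a first nonzero Markov parameter of modulus less than one.

(ii) An attenuator exists.

(iii) $\liminf_m m^{-1}\log h_m(\theta)>0$ for all but finitely many $\theta\in[0,2\pi)$.

(iv) $\limsup_m m^{-1}\log h_m(\theta)>0$ on a set of positive measure.

*Proof.* Item (i) says that $\gamma>1$, which is equivalent to (ii) by Proposition 1. It implies (iii) by Theorem 4, and (iii) implies (iv). By Theorem 3, (iv) implies (i). ∎

**Optimality of the size.** There are at most $C^m$ composites of size at most $m$, once repeated sign changes are removed. By Lemma 1(ii) and the Borel–Cantelli lemma, their horizon is at most $e^{Cm}$ for almost every $\theta$ and all large $m$. Thus, when $\gamma>1$, the smallest composite that sustains almost any frequency in $\Omega$ for $h$ steps has size $\Theta(\log h)$.

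**Almost every pair is above the threshold.** Assume (A), and let two atoms have leading terms $\beta_1z^{-k_1}$ and $\beta_2z^{-k_2}$. If $\beta_1^{k_2}/\beta_2^{k_1}$ is irrational, integer combinations of $G_1^{k_2}$ and $G_2^{k_1}$ show that $\gamma=\infty$.

**Scope of the model.** Theorems 2 and 3 bound the horizon of the machine (1). They do not bound that of an encoder which first discards unstable modes. The composites of Theorem 4 may have unstable eigenvalues that are hidden from the output. These do not enter a library computed from noise-free atomic data.

**Example 1 (Two first-order atoms).** Let
$$G_1=\frac b{z-0.2},\qquad G_2=\frac b{z-0.3},$$
with $b$ a positive integer. At a prime $q$, the discs have centers $0.2$ and $0.3$ and radius $|b|_q\le|0.1|_q$. Equation (3) gives $\gamma_q=(|b|_q\,|0.1|_q)^{1/2}$, so
$$\gamma=\sqrt{10/b}.$$
At almost every frequency, the horizon is exponential for $b\le9$, subexponential for $b=10$, and at most linear for $b\ge11$.

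The atoms of [1, Example 3] have $b=1$. Either one alone has $\gamma=1$, so Theorem 3 applies to it. Together they give the attenuator $f=G_2-G_1=0.1\,G_1G_2$, which has no finite zero. In Proposition 2 we have $\mathcal O=\mathbb R[G_1,G_2]$, and $\Delta$ can be taken to be a power of $f$. Hence $\mathcal N$ is empty, and Theorem 4 covers every linear system with bounded scalar outputs.

**Example 2 (One atom and quantized gains).** Allowing wiring gains in $\tau\mathbb Z$, with $\tau>0$, amounts to replacing $G_1$ by $\tau G_1$. This replaces $\gamma$ by $\operatorname{cap}(S)/\tau$. The capacity of the stabilizing gain set is thus the critical gain resolution. For smaller $\tau$, horizons are exponential at all but finitely many points of $\Omega$. For larger $\tau$, they are at most linear at all but finitely many frequencies.

The Markov parameter test of Corollary 1 does need (A). For $G_1=(z-3)/(2z^2)$, the closed-loop poles have product $3\mu/2$. Hence $\gamma\le2/3$, although the first Markov parameter is $1/2$.

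## VII. Conclusions

In settings (A) and (B), one number governs how far interconnection extends a template library. Below the threshold, stable networks of all sizes share a finite stock of modes. Above it, the atoms can form an attenuator, and each additional bounded group of atoms multiplies the attainable horizon by a constant factor. In setting (A), the threshold itself is subexponential, which yields a zero–one law.

We have not settled the value $\gamma=1$ for a single atom of higher order, or families of several atoms that violate (A). Other open questions are how the threshold changes when hidden eigenvalues must also be stable, and how noise in the atomic libraries limits the horizon.

## Appendix A. Proof of Fact 1

Under (A), $S$ is a closed disc with real center, and all the claims are immediate. Assume (B), and put $E=\{1<|z|\le\infty\}$.

The set $U$ is bounded, semialgebraic and contains $0$, so it has finitely many components. Its boundary is infinite and lies in $S\cap x(\mathbb T)$. The semialgebraic set $\Omega$ therefore contains an arc.

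Suppose $x=\tilde x\circ\phi$, with $\tilde x,\phi$ rational and $\phi$ real on $\mathbb T$. The number of $\phi$-preimages in $E$ is constant on each open half-plane. If $\phi(E)$ met both half-planes, $x(E)$ would be dense, contradicting $U\ne\emptyset$. Since $x(E)$ contains a neighborhood of infinity, $x$ itself cannot be real on all of $\mathbb T$. It is therefore real at only finitely many points of $\mathbb T$.

Suppose that $S\setminus\overline U$ is infinite. It then contains a smooth arc, free of critical values, near which it coincides with $x(\mathbb T)$. There are local inverses $z_1,z_2$ of $x$ that have modulus one on this arc, with $|z_1|>1$ on one side and $|z_2|>1$ on the other.

Identify $\mathbb T$ with the real projective line, and let $\phi$ be a real Lüroth generator of $\mathbb R(\operatorname{Re}x,\operatorname{Im}x)$. Then $x=\tilde x\circ\phi$. Moreover $\phi\circ z_1=\phi\circ z_2$ on the arc, and hence near it. This function is conformal and real on the arc, so it sends the two sides into opposite half-planes. Thus $\phi(E)$ meets both, which we have excluded.

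It follows that $\operatorname{cap}S=\operatorname{cap}\overline U$. A connected open set is non-thin at every point of its closure [14, Section 3.8], and $U$ has finitely many components. Hence $\operatorname{cap}\overline U=\operatorname{cap}U$.

Choose a compact subset of $U$ with capacity greater than $\kappa$. The set $K$ is connected and contains infinity, so it lies in the outer complementary component of this compact set. For some $\kappa'>\kappa$, the Fekete polynomials of large degree $n$ have modulus at least $(\kappa')^n$ on $K$ [14, Section 5.5]. Multiply one of them by a fixed monic polynomial having one root in each component of $U$, and multiply the result by its conjugate. For large $n$, a sufficiently close monic rational approximation of this polynomial is the required $P$. ∎

## References

[1] C. De Persis and P. Tesi, "Machines that predict trajectories from templates," arXiv:2607.11551, 2026.

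[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

[3] A. Yu. Kitaev, "Quantum computations: algorithms and error correction," *Russian Mathematical Surveys*, vol. 52, 1997.

[4] P. Heuberger, P. Van den Hof, and O. Bosgra, "A generalized orthonormal basis for linear dynamical systems," *IEEE Transactions on Automatic Control*, vol. 40, 1995.

[5] L. M. Pecora and T. L. Carroll, "Master stability functions for synchronized coupled systems," *Physical Review Letters*, vol. 80, 1998.

[6] J. A. Fax and R. M. Murray, "Information flow and cooperative control of vehicle formations," *IEEE Transactions on Automatic Control*, vol. 49, 2004.

[7] N. Schlüter and M. Schulze Darup, "On the stability of linear dynamic controllers with integer coefficients," *IEEE Transactions on Automatic Control*, vol. 67, 2022.

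[8] M. Fekete, "Über die Verteilung der Wurzeln bei gewissen algebraischen Gleichungen mit ganzzahligen Koeffizienten," *Mathematische Zeitschrift*, vol. 17, 1923.

[9] M. Fekete and G. Szegő, "On algebraic equations with integral coefficients whose roots belong to a given point set," *Mathematische Zeitschrift*, vol. 63, 1955.

[10] D. G. Cantor, "On an extension of the definition of transfinite diameter and some applications," *Journal für die reine und angewandte Mathematik*, vol. 316, 1980.

[11] R. Rumely, *Capacity Theory on Algebraic Curves*, Lecture Notes in Mathematics 1378. Springer, 1989.

[12] A. Dubickas and S. V. Konyagin, "On the number of polynomials of bounded measure," *Acta Arithmetica*, vol. 86, 1998.

[13] D. Harbater, "Convergent arithmetic power series," *American Journal of Mathematics*, vol. 106, 1984.

[14] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

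[15] Q. Liu, *Algebraic Geometry and Arithmetic Curves*. Oxford University Press, 2002.

[16] A. Rényi, "Representations for real numbers and their ergodic properties," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 8, 1957.
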